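# The Sample Size of Radial Bridge Simulation at the Cut Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jensen and Sommer simulate Brownian bridges on a Riemannian manifold by guiding along the gradient of the squared distance, and estimate the heat kernel by averaging importance weights. We determine, on the logarithmic scale, how many guided paths this requires as the time horizon $T$ tends to zero. The manifold is any closed $d$-manifold, and nothing is assumed about the cut locus. The logarithm of the weight obeys a law of large numbers: it is the integral, over angular scales, of the degrees of freedom of a least squares problem defined by the nearly minimizing geodesics. We deduce that $T^{-(d-1)/2-\varepsilon}$ paths always suffice, and that this exponent is attained on arbitrarily small perturbations of the round sphere. For fixed endpoints on a surface, $T^{-\varepsilon}$ paths suffice. This fails in every dimension $d\ge3$, where we give a metric for which the estimate from $T^{-\beta}$ paths, divided by the heat kernel, converges to $\min\{1,4\pi\beta/(\pi+2)\}$.

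## 1. Introduction

Guided proposals replace the intractable drift of a diffusion bridge by an explicit one and correct the error with an importance weight [7]. On a manifold, Jensen and Sommer [13] guide the process along a shortest geodesic to its target. Several of their experiments place the target in the cut locus of the starting point. The true bridge then averages over many geodesics, while the guided process sees only the one that is currently shortest.

We ask what this costs. How many guided paths are needed to estimate the heat kernel to small relative error at small times, and which features of the minimizing geodesics determine that number?

The answer compares two ways of measuring the set of nearly minimizing directions. The heat kernel measures its volume. The importance weight measures its local dimension, in the statistical sense of degrees of freedom, summed over scales. The logarithm of the sample size is the difference of the two (Theorem 3.1). The difference is negligible for smooth nondegenerate families of geodesics, but it need not be when families cross or compete.

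### 1.1 Radial bridges

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$, and put $n=d-1$. Fix $x,v\in M$ and write $r=d(\cdot,v)$. Let $p_t$ be the heat kernel of $\frac12\Delta$, and let $\mathbb P$ be the law of the Brownian bridge from $x$ to $v$ in time $T$. The *radial bridge*, with law $\mathbb Q$, starts at $x$ and has generator
$$\tfrac12\Delta-\frac{\nabla r^2}{2(T-t)}.$$
Its weight is the functional of the path $X$ given by
$$\log\varphi=\int_0^T\frac{r(X_t)}{T-t}\Big(\frac12\Big(\frac nr-\Delta r\Big)(X_t)\,dt+d\ell_t\Big),\tag{1}$$
where $\Delta r$ is evaluated off $\operatorname{Cut}(v)$ and $\ell$ is the local time at $\operatorname{Cut}(v)$. Put $q_t(x,v)=(2\pi t)^{-d/2}e^{-d(x,v)^2/2t}$. By [13, Sections 4.2 and 7.2],
$$W:=\frac{d\mathbb P}{d\mathbb Q}=\frac\varphi h,\qquad h:=\frac{p_T(x,v)}{q_T(x,v)}.$$
Thus $N$ independent radial bridges give the unbiased estimator
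$$\hat p_N=q_T(x,v)\,\frac1N\sum_{i=1}^N\varphi^{(i)}$$
of $p_T(x,v)$.

### 1.2 Related work

The radial bridge is Thompson's Fermi bridge to a point, and the underlying heat kernel formula is his [19]. Corstanje et al. [6] regard the discontinuous drift as a drawback and avoid it by guiding with a known heat kernel. These papers establish validity and do not determine a sample size.

The small-time behaviour of $p_T$ and $\mathbb P$ at the cut locus is described by Molchanov's Laplace integral [15]. See Neel and Sacchelli [16] for uniform results and for metrics with prescribed singularities, and Chen, Neel and Ouyang [5] for recent bounds on bridge densities. Our Lemmas 4.3, 4.5 and 7.1 are variants of these tools.

After rescaling time, the radial drift is the optimal control of the zero-noise problem. Importance sampling with such controls was studied by Vanden-Eijnden and Weare [20], who obtain logarithmic efficiency, and vanishing relative error under regularity assumptions on the value function. The finer expansions in [10, 17] also require regularity. In our setting, logarithmic efficiency would only mean a cost of $e^{o(1/T)}$. We know of no earlier determination of the polynomial order for arbitrary sets of minimizers.

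### 1.3 Outline

Section 2 collects background, and Section 3 states the results. Section 4 studies the bridge near its starting point, and Section 5 studies the degrees of freedom. Section 6 proves the law of large numbers and the upper bound. Section 7 treats fixed endpoints and the examples.

### 1.4 Notation and conventions

- $D=d(x,v)$, $\rho=d(x,\cdot)$, $c=D/T$ and $L=\log(1/T)$. We always take $T$ small.
- $\mathcal E=\rho+r-D\ge0$ is the excess function of Abresch and Gromoll [1].
- $\iota>0$ is fixed and so small that balls of radius $20\iota$ are strongly convex, lie within the injectivity radius, and satisfy $\operatorname{Hess}\frac12d(y,\cdot)^2\ge\frac12$, where $y$ is the centre.
- $S$ is the unit sphere of $T_xM$, and $\operatorname{Exp}=\operatorname{Exp}_x$.
- $\mathbb E$ is expectation under $\mathbb P$, and $\mathsf E$ is expectation over a standard Gaussian vector.
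- Constants $C$ and the symbols $O,o,\asymp$ may depend on $M$ and $\iota$. They are uniform in $x$ and $v$ unless the endpoints have been fixed.

## 2. Background

### 2.1 The heat kernel

We use two classical estimates [11, Theorems 5.3.4 and 5.1.1]. For $t\le1$ and all $y,z$,
$$C^{-1}q_t(y,z)\le p_t(y,z)\le Ct^{-n/2}q_t(y,z).\tag{2}$$
In particular $h\ge1/C$. Uniformly on compact subsets of the open set $\{(y,z):y\notin\operatorname{Cut}(z)\}$,
$$p_t(y,z)=q_t(y,z)\big(a_0(y,z)+O(t)\big),\tag{3}$$
where $a_0$ is smooth, positive, and equal to $1$ on the diagonal.

A point $y\neq x$ with $\mathcal E(y)=0$ is not in $\operatorname{Cut}(v)$. By compactness, there is $\varepsilon_0>0$ such that $y\notin\operatorname{Cut}(v)$ throughout the compact set
$$\{(x,v,y):\ \mathcal E(y)\le\varepsilon_0,\ \rho(y)\ge\iota/3\}.\tag{4}$$
On this set (3) holds uniformly for $p_t(y,v)$, and each derivative of $r^2$ is uniformly bounded.

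### 2.2 The weight as an additive functional

Regard $\Delta r$ as a distribution. By Laplacian comparison, for a suitable constant $C_0$,
$$\mu=\tfrac12\big[(n/r+C_0)\operatorname{Vol}-\Delta r\big]$$
is a nonnegative measure of uniformly bounded mass. Its density is bounded on $B(v,5\iota)$ and on the set (4). Testing against a Lipschitz cutoff function and using $|\nabla r|\le1$ gives
$$\mu(B(y,s))\le Cs^{d-1}\qquad(y\in M,\ s>0).\tag{5}$$

Kendall's formula [14] for Brownian motion can be written as
$$dr(X_t)=dB_t+\tfrac12(n/r+C_0)(X_t)\,dt-dA_t,$$
with $B$ a real Brownian motion and $A$ a continuous increasing additive functional. In this notation (1) reads
$$\log\varphi=\int_0^T\frac{r(X_t)}{T-t}\Big(dA_t-\frac{C_0}2\,dt\Big).\tag{6}$$
Taking expectations in Kendall's formula shows that $A_t$ has mean $\int_0^t\!\int p_s(y,\cdot)\,d\mu\,ds$ from any starting point $y$. So $\mu$ is the Revuz measure of $A$. Consequently, for a Brownian bridge with one-time densities $b_t$ and for $f\ge0$,
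$$\mathbb E\int f(t,X_t)\,dA_t=\iint f(t,y)\,b_t(y)\,\mu(dy)\,dt.\tag{7}$$

### 2.3 Sample size

The following is a version of the truncation argument of Chatterjee and Diaconis [4].

**Lemma 2.1.** *For $0<a<a'\le\infty$ and $\varepsilon>0$,*
$$\mathbb Q^{\otimes N}\Big(\Big|\frac{\hat p_N}{p_T}-\mathbb P(W\le a)\Big|>\varepsilon\Big)\le\frac{\sqrt{a/N}+\mathbb P(a<W\le a')}{\varepsilon}+\frac N{a'}.$$
*In particular, suppose that $L^{-1}\log W$ converges in $\mathbb P$-law to $\Xi$ and that $\beta>0$ is not an atom of $\Xi$. If $N=\lceil T^{-\beta}\rceil$, then $\hat p_N/p_T\to\operatorname{Prob}(\Xi<\beta)$ in probability.*

*Proof.* The ratio $\hat p_N/p_T$ is the average of $N$ independent copies $W_i$ of $W$ under $\mathbb Q$. The terms with $W_i\le a$ contribute a variable of mean $\mathbb P(W\le a)$ and variance at most $a/N$. Those with $a<W_i\le a'$ contribute mean $\mathbb P(a<W\le a')$. The probability that some $W_i$ exceeds $a'$ is at most $N/a'$. For the last claim, take $a=T^{-\beta+\delta}$ and $a'=T^{-\beta-\delta}$, and let $T\to0$ and then $\delta\to0$. ∎

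## 3. The sample size of the radial bridge

### 3.1 Degrees of freedom

Nearby endpoints cause no difficulty (Lemma 4.2), so let $D\ge4\iota$. Define
$$\Phi(\theta)=\mathcal E(\operatorname{Exp}\iota\theta)\quad(\theta\in S),\qquad Z=\int_Se^{-c\Phi(\theta)}\,d\theta .$$
Thus $\Phi(\theta)$ is the length lost by leaving $x$ in direction $\theta$. Its zeros are the directions of the minimizing geodesics.

For $\theta\in S$, $\sigma>0$ and $g\in\theta^\perp$, consider the penalized least squares problem
$$F(\sigma,g)=\min\Big\{\tfrac12|g-w|^2+c\,\Phi(\theta+\sigma w):\ \theta+\sigma w\in S\Big\},\tag{8}$$
and let $\hat w$ be a minimizer. With $g$ standard Gaussian in $\theta^\perp$, put
$$\operatorname{df}(\theta,\sigma)=\mathsf E\langle g,\hat w\rangle,\qquad J(\theta)=\int_{\sqrt T}^1\operatorname{df}(\theta,\sigma)\,\frac{d\sigma}\sigma .$$
The first quantity is the number of degrees of freedom, in the sense of Stein and Efron [8, 18], of the estimator $\theta+\sigma\hat w$ based on the observation $\theta+\sigma g$.

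The function $\frac12|g|^2-F(\sigma,g)$ is convex in $g$, and almost everywhere its gradient is the projection of $\hat w$ to $\theta^\perp$. Hence df is well defined and nonnegative. Gaussian integration by parts gives
$$\operatorname{df}(\theta,\sigma)=n-\mathsf E\big[(|g|^2-n)F(\sigma,g)\big].\tag{9}$$
Write $K=c\Phi(\theta)$. Comparison with $w=0$ gives
$$0\le F\le\tfrac12|g|^2+K,\qquad|\hat w|\le2|g|+\sqrt{2K},\qquad\operatorname{df}\le C(1+\sqrt K).\tag{10}$$

The following picture explains (8), although the proofs do not use it. At time $t$, the position of the bridge reveals its eventual direction up to Gaussian noise of size $1/(c\sqrt t)$. The true drift follows the posterior mean for the prior $e^{-c\Phi}/Z$, as in stochastic localization [9]. The radial drift follows the posterior mode.

### 3.2 Main results

Let $t_0=\iota/c$, and let $\vartheta\in S$ be the direction of $X_{t_0}$ as seen from $x$. Under $\mathbb P$, its law is essentially $Z^{-1}e^{-c\Phi}d\theta$ (Lemma 4.3).

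**Theorem 3.1.** *For every $\varepsilon>0$,*
$$\lim_{T\to0}\ \sup_{d(x,v)\ge4\iota}\mathbb P\big(|\log\varphi-J(\vartheta)|>\varepsilon L\big)=0 .$$
*Moreover $h\asymp T^{-n/2}Z$. Hence, in $\mathbb P$-probability and uniformly in the endpoints,*
$$\log W=\log\frac1Z-\int_{\sqrt T}^1\big(n-\operatorname{df}(\vartheta,\sigma)\big)\frac{d\sigma}\sigma+o(L).$$

With Lemma 2.1, this reduces the sample size to a finite-dimensional computation. In the next two theorems, $N=\lceil T^{-\beta}\rceil$ with $\beta>0$, and limits of $\hat p_N/p_T$ are in probability as $T\to0$.

**Theorem 3.2.**

*(a) For every $\varepsilon>0$, $\sup_{x,v}\mathbb P(\varphi>T^{-(d-1)/2-\varepsilon})\to0$. If $\beta>(d-1)/2$, then $\hat p_N/p_T\to1$ uniformly in $x,v\in M$.*

*(b) For every $d\ge2$, there are metrics on $\mathbb S^d$, arbitrarily $C^\infty$-close to the round one, and points $v$ and $x_T$, such that $\hat p_N/p_T(x_T,v)\to0$ for every $\beta<(d-1)/2$.*

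On the round sphere itself, every $\beta>0$ suffices uniformly (Example 7.2). For fixed endpoints, the answer depends on the dimension.

**Theorem 3.3.** *Fix $x\ne v$ and take $\iota\le D/4$.*

*(a) Suppose that $d=2$, or that the zero set of $\Phi$ is a finite disjoint union of closed submanifolds $\Gamma_i$, near which $\Phi\asymp\operatorname{dist}(\cdot,\Gamma_i)^{m_i}$ with $m_i\ge2$. Then $\hat p_N/p_T\to1$ for every $\beta>0$.*

*(b) For every $d\ge3$, there are metrics on $\mathbb S^d$, arbitrarily $C^\infty$-close to the round one, such that for the two poles $x,v$ and every $\beta>0$,*
$$\frac{\hat p_N}{p_T(x,v)}\longrightarrow\min\Big\{1,\frac{4\pi\beta}{\pi+2}\Big\}.$$

Part (a) includes the Morse–Bott case $m_i=2$ and the closed surfaces simulated in [13]. All three theorems concern Brownian motion in continuous time, and determine sample sizes up to factors $T^{o(1)}$. We do not determine the largest exponent for fixed endpoints when $d\ge3$.

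## 4. The bridge near its starting point

### 4.1 The excess function

**Lemma 4.1.** *Let $D\ge4\iota$.*

*(a) Almost everywhere on $\{0<\rho\le2\iota\}$, we have $|\nabla\mathcal E|^2\le C\mathcal E/\rho$. For $\theta\in S$ and $0<u\le u'\le2\iota$,*
$$\mathcal E(\operatorname{Exp}u\theta)\le\mathcal E(\operatorname{Exp}u'\theta)\le(u'/u)^C\,\mathcal E(\operatorname{Exp}u\theta).$$

*(b) For $\xi\in S$ and small $u>0$,*
$$\mathcal E(\operatorname{Exp}u\xi)=(1+O(u))\min_{\theta'\in S}\Big\{\frac u2|\xi-\theta'|^2+\Phi(\theta')\Big\}.$$

*Proof.* (a) Let $\mathcal E$ be differentiable at $y$. By Hessian comparison, $\mathcal E$ is semiconcave with constant $C/\rho(y)$ on $B(y,\rho(y)/2)$. Moving a distance $s\le\rho/2$ against the gradient gives
$$0\le\mathcal E-s|\nabla\mathcal E|+Cs^2/\rho .$$
Take $s$ to be a small multiple of $\rho|\nabla\mathcal E|$ to get the first claim. Since $|\nabla\rho|=|\nabla r|=1$, the radial derivative of $\mathcal E$ equals $\frac12|\nabla\mathcal E|^2$, and so lies in $[0,C\mathcal E/\rho]$. Integrating proves the second claim for almost every $\theta$, and continuity extends it to all $\theta$.

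(b) A path from $\operatorname{Exp}u\xi$ to $v$ must cross $\{\rho=\iota\}$. Hence $\mathcal E(\operatorname{Exp}u\xi)=\min_{\theta'}\{\Psi+\Phi(\theta')\}$, where
$$\Psi(u,\xi,\theta')=u+d(\operatorname{Exp}u\xi,\operatorname{Exp}\iota\theta')-\iota .$$
This function is smooth for $|u|\le\iota/2$. By the first variation formula, $\Psi=\frac u2|\xi-\theta'|^2+u^2\Psi_2$ with $\Psi_2$ smooth. For $u\ge0$, $\Psi$ is nonnegative and vanishes when $\xi=\theta'$. So $\Psi_2$ and its differential vanish there, and $|\Psi_2|\le C|\xi-\theta'|^2$. ∎

### 4.2 Localization

**Lemma 4.2.** *We have $\mathbb E\int_0^T\frac{r(X_t)}{T-t}\,dt\le C$. If $D\le4\iota$, then $\mathbb E|\log\varphi|\le C$. If $D\ge4\iota$, then*
$$\mathbb E\int_{t_0/2}^T\frac{r(X_t)}{T-t}\,dA_t\le C.$$

*Proof.* Put $\tau=T-t$ and $m=\min(t,\tau)$. By (2), the density $b_t=p_t(x,\cdot)p_\tau(\cdot,v)/p_T(x,v)$ is at most $Cm^{-2d}e^{-I_t}$, where
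$$I_t=\frac{\rho^2}{2t}+\frac{r^2}{2\tau}-\frac{D^2}{2T}=c\,\mathcal E+\frac{\mathcal E^2}{2T}+\frac T{2t\tau}\Big(\rho-\frac tT(D+\mathcal E)\Big)^2 .\tag{11}$$
Let $\Omega_t=\{I_t\le4d\log(1/m)\}$. Off $\Omega_t$ we have $b_t\le Cm^{2d}$, so by (7) this region contributes $O(1)$ to each expectation. On $\Omega_t$,
$$\rho=\frac tT(D+\mathcal E)+O\big(\sqrt{m\log(1/m)}\big),\qquad r=\frac\tau T(D+\mathcal E)+O\big(\sqrt{m\log(1/m)}\big).$$
The second formula proves the first claim.

Also, $\mathcal E=o(1)$ on $\Omega_t$, uniformly in $t$. For $m\ge T^2$ this follows from (11), and for $m<T^2$ it follows from $\mathcal E\le2\min(\rho,r)$. If $D\le4\iota$, then $\Omega_t\subset B(v,5\iota)$. If $D\ge4\iota$ and $t\ge t_0/2$, then $\Omega_t$ lies in the set (4). In both cases $\mu\le C\operatorname{Vol}$ on $\Omega_t$, so the remaining claims follow from the first, together with (6) and (7). ∎

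From now until the end of Section 5, $D\ge4\iota$. For a large constant $C_1\ge d$, put
$$\mathcal G=\{\operatorname{Exp}u\theta:\ |u-\iota|\le C_1\sqrt{TL},\ \ c\Phi(\theta)\le C_1L\}.$$

**Lemma 4.3.** *We have $\mathbb P(X_{t_0}\in\mathcal G)\to1$ and $h\asymp T^{-n/2}Z$. Up to $o(1)$ in total variation, the law of $\vartheta$ has density proportional to $a(\theta)e^{-c\Phi(\theta)}$, where $a\asymp1$ is continuous and independent of $T$.*

*Proof.* Since $T/C\le t_0\le T/4$, formula (11) and Lemma 4.1(a) give $\Omega_{t_0}\subset\mathcal G$ for large $C_1$. This proves the first claim. They also give, on $\mathcal G$,
$$I_{t_0}=c\Phi(\theta)+\frac{T(u-\iota)^2}{2t_0(T-t_0)}+o(1).$$
On $\mathcal G$, (3) applies to both factors in the numerator of $b_{t_0}$. Integrating out $u$ yields
$$h\,\mathbb P(X_{t_0}\in\mathcal G,\ \vartheta\in d\theta)=(1+o(1))\,T^{-n/2}a(\theta)\,e^{-c\Phi(\theta)}\,1_{\{c\Phi\le C_1L\}}\,d\theta .$$
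Here $a\asymp1$ is continuous on $\{\Phi\le\varepsilon_0\}$, and we extend it continuously to $S$ with the same bounds. Removing the indicator adds mass $O(T^{C_1-n/2})$, which is negligible because $h\ge1/C$. ∎

### 4.3 Estimates in a parabolic tube

Fix $z\in\mathcal G$, with direction $\theta$. For $0<t\le t_0/2$, put
$$\gamma_t=\operatorname{Exp}(ct\theta),\qquad\sigma_t=\frac1{c\sqrt t}.$$
On $\{0<\rho\le2\iota\}$ we have $\Delta\rho=n/\rho+O(1)$, and therefore
$$2\mu=\big(n/\rho+O(1)\big)\operatorname{Vol}-\Delta\mathcal E.\tag{12}$$

**Lemma 4.4.** *If $R\ge1$, $y\in B(\gamma_t,R\sqrt t)$ and $0<s\le R\sqrt t$, then*
$$\mu(B(y,s))\le C\sigma_t(\sqrt L+R)\,s^{d-1}.$$

*Proof.* If $R\sigma_t\ge1/6$, use (5). Otherwise $\rho\asymp ct$ on $B(\gamma_t,3R\sqrt t)$. By Lemma 4.1(a), $\sqrt{\mathcal E}$ is Lipschitz on this ball with constant $C/\sqrt{ct}$, and $c\,\mathcal E(\gamma_t)\le c\Phi(\theta)\le C_1L$. Hence, on the ball,
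$$c\,\mathcal E\le C(\sqrt L+R)^2,\qquad|\nabla\mathcal E|\le C\sigma_t(\sqrt L+R).$$
Test (12) against a cutoff function supported in $B(y,2s)$, and use $s/\rho\le CR\sigma_t$. ∎

Now set $R=\log L$ and $\mathcal I=[T^2L^{100},\,TL^{-100}]$. For $t\in\mathcal I$, we have $\sigma_t\le CL^{-50}$ and $ct\le CL^{-100}$. Introduce the coordinate $G\in T_xM$ by $y=\operatorname{Exp}(ct\theta+\sqrt t\,G)$, and define
$$\mathcal T_t=\{y:|G|\le R\},\qquad\psi_t(y)=(2\pi t)^{-d/2}e^{-|G|^2/2}.$$

**Lemma 4.5.** *Let $(s,y')=(0,x)$, or let $s\in\mathcal I$ and $y'\in\mathcal T_s$. For $s<t\le t_0/2$, let $b$ be the density of $X_t$ given $X_s=y'$ and $X_{t_0}=z$. Let $y_*$ be the position at time $t$ of the geodesic from $(s,y')$ to $(t_0,z)$. Then*
$$d(y_*,\gamma_t)\le C\big(R\sqrt s+t\sqrt{L/T}\big),\qquad b(y)\le\frac C{(t-s)^{d/2}}\exp\Big(-\frac{d(y,y_*)^2}{C(t-s)}\Big).\tag{13}$$
*If also $t\in\mathcal I$ and $s\le tL^{-100}$, then*
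$$b=(1+O(L^{-10}))\,\psi_t\quad\text{on }\mathcal T_t.\tag{14}$$

*Proof.* The first bound is the Lipschitz dependence of a short geodesic on its endpoints. Next, $b(y)=p_{t-s}(y',y)\,p_{t_0-t}(y,z)/p_{t_0-s}(y',z)$, with Gaussian exponent
$$I(y)=\frac{d(y',y)^2}{2(t-s)}+\frac{d(y,z)^2}{2(t_0-t)}-\frac{d(y',z)^2}{2(t_0-s)}.$$
Both $I$ and $\nabla I$ vanish at $y_*$. On $B(x,10\iota)$, formula (3) applies and $\operatorname{Hess}I\ge1/(2(t-s))$. Outside this ball, $I\ge\iota^2/(t-s)$, which absorbs the polynomial factors in (2). This proves (13).

In the situation of (14), the points $y',y_*,y$ lie within $O(L^{-100})$ of $x$. In that region $\operatorname{Hess}I=t^{-1}(1+O(L^{-100}))$, and $d(y_*,\gamma_t)\le L^{-40}\sqrt t$. Hence $I=\frac12|G|^2+O(L^{-30})$ on $\mathcal T_t$. By (3), the prefactor is $(2\pi t)^{-d/2}(1+O(L^{-100}))$. ∎

## 5. Degrees of freedom across scales

### 5.1 An upper bound

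The degrees of freedom of a nonconvex problem can exceed the ambient dimension [12], so we cannot bound $J$ scale by scale. We show that the surplus is negligible on average. Following Yomdin's method [21], we replace $\Phi$ by a Taylor polynomial and use semialgebraic geometry [3].

A semialgebraic set has *complexity at most $k$* if it is a Boolean combination of sign conditions on at most $k$ polynomials of degree at most $k$.

**Lemma 5.1.** *Let $f$ be a continuous function on an interval in $(0,\infty)$, with $0\le f\le H$. If its graph has complexity at most $k$, then*
$$\int\sqrt{|\sigma f'(\sigma)|}\,\frac{d\sigma}\sigma\le C_k\sqrt H .$$

*Proof.* The graph has empty interior, so it lies in the zero set of a nonzero polynomial of degree at most $k^2$. By quantifier elimination, the interval splits into at most $C_k$ pieces on whose interiors $f$ is $C^1$ and both $f$ and $|\sigma f'|$ are monotone. We work on one piece.

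We claim that each interval $\{\lambda\le|\sigma f'|\le2\lambda\}$, $\lambda>0$, has $d\sigma/\sigma$-measure at most $C_k$. Suppose there is no such bound. Rescaling $\sigma$ and applying affine maps to the values, we obtain functions $f_j$ on $[1,j]$ with
$$f_j(1)=0,\qquad1\le\sigma f_j'\le2,\qquad P_j(\sigma,f_j(\sigma))=0,$$
where $P_j$ has degree at most $k^2$ and coefficient norm one. A subsequence converges to a function $f_\infty$ and a polynomial $P\ne0$ with
$$\log\sigma\le f_\infty\le2\log\sigma,\qquad P(\sigma,f_\infty(\sigma))=0\quad\text{on }[1,\infty).$$
This is impossible, because the lexicographically leading monomial of $P$ dominates the others as $\sigma\to\infty$.

Summing the claim over $\lambda=2^{-i}H$ bounds the contribution of $\{|\sigma f'|\le H\}$ by $C_k\sqrt H$. The remainder is at most $H^{-1/2}\int|f'|\,d\sigma\le\sqrt H$. ∎

**Proposition 5.2.** *Uniformly over $\theta$ with $c\Phi(\theta)\le C_1L$, we have $J(\theta)\le\frac n2L+o(L)$.*

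*Proof.* Fix $\varepsilon\in(0,\frac12)$ and put $H=\frac12|g|^2+K+1$. Write (8) as a minimum over $\theta'=\theta+\sigma w$. It is then clear that $F$ is locally Lipschitz in $\sigma$ and that, at points of differentiability,
$$\sigma\partial_\sigma F=\langle g,\hat w\rangle-|\hat w|^2 .\tag{15}$$

*Coarse scales.* Let $Y^2=\int_{T^\varepsilon}^1|\hat w|^2\,d\sigma/\sigma$. Integrating (15) and using (10) gives $Y^2\le|g|\sqrt{\varepsilon L}\,Y+H$. Hence $Y\le|g|\sqrt{\varepsilon L}+\sqrt H$, and
$$\int_{T^\varepsilon}^1\operatorname{df}\,\frac{d\sigma}\sigma\le\sqrt{\varepsilon L}\ \mathsf E\big[|g|Y\big]\le C\sqrt\varepsilon\,L .$$

*Fine scales.* By (4), $\Phi$ has uniform derivative bounds on a cap of fixed radius about $\theta$. Let $V$ be the closed cap of radius $T^{\varepsilon/2}$. Taylor expansion gives a polynomial $P$ on $T_xM$, of degree at most $\lceil6/\varepsilon\rceil$, with $|c\Phi-P|\le T$ on $V$. Define $\tilde F$ and $\tilde w$ by (8), with $V$ in place of $S$ and $P+T$ in place of $c\Phi$. Then $0\le\tilde F\le H$, and the analogues of (9) and (15) hold.

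If $\sigma\le T^\varepsilon$ and $|g|\le L$, then $\theta+\sigma\hat w\in V$ by (10), and so $|F-\tilde F|\le2T$. By (9),
$$\operatorname{df}(\theta,\sigma)=\mathsf E\langle g,\tilde w\rangle+o(1)\qquad(\sigma\le T^\varepsilon).$$
Formula (15) implies $|\tilde w|\le|g|+|\sigma\partial_\sigma\tilde F|^{1/2}$. By quantifier elimination, the graph of $\sigma\mapsto\tilde F(\sigma,g)$ has complexity bounded in terms of $d$ and $\varepsilon$ only. Lemma 5.1 therefore gives
$$\int_{\sqrt T}^{T^\varepsilon}\langle g,\tilde w\rangle\,\frac{d\sigma}\sigma\le\frac L2|g|^2+C_\varepsilon|g|\sqrt H .$$

Taking expectations and adding the two ranges, we get
$$J\le\tfrac n2L+C\sqrt\varepsilon L+C_\varepsilon\sqrt L+o(L).$$
Since $\varepsilon$ is arbitrary, the proposition follows. ∎

### 5.2 Plateaus and cones

For a closed cone $\mathcal C\subset\mathbb R^n$, put
$$\delta(\mathcal C)=n-\mathsf E\operatorname{dist}(g,\mathcal C)^2 .$$
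For convex cones this is the statistical dimension of [2]. For a linear subspace it is the usual dimension.

**Lemma 5.3.** *Consider a sequence of parameters $T\to0$, $x,v,\theta,\sigma$. Identify the tangent spaces isometrically so that $\theta$ is constant.*

*(a) Suppose that $c\Phi\le CL$ on the cap of radius $s\le1$ about $\theta$, and that $\sigma\le sT^\varepsilon$ for a fixed $\varepsilon>0$. Then $\operatorname{df}(\theta,\sigma)\to n$.*

*(b) Suppose that $\sigma\to0$ and that $K$ is bounded. Let $\mathcal C\subset\theta^\perp$ be a closed cone. Assume that every point of $\mathcal C$ is a limit of points $w$ with $c\Phi(\theta+\sigma w)\to0$, and that $c\Phi(\theta+\sigma w)\to\infty$ whenever $w$ converges to a point outside $\mathcal C$. Then $\operatorname{df}(\theta,\sigma)\to\delta(\mathcal C)$.*

*Proof.* (a) Put $s'=\min(s,T^{\varepsilon/2})$. Taylor's formula and the equivalence of norms on polynomials give, for every $k$,
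$$|\nabla\Phi|\le C_k\big(TL/s'+s'^{\,k}\big)$$
on the cap of radius $s'$. Taking $k$ large, we see that $c\Phi$ varies by $O(L^2T^{\varepsilon/2})$ within distance $3L\sigma$ of $\theta$. By (10), $F=K+o(1)$ uniformly for $|g|\le L$. Now apply (9).

(b) The hypotheses and (10) give $F(\sigma,g)\to f(g):=\frac12\operatorname{dist}(g,\mathcal C)^2$ for every $g$. Since $f$ is homogeneous of degree two, $\mathsf E[(|g|^2-n)f]=\mathsf E\langle g,\nabla f\rangle=2\mathsf Ef$. Apply dominated convergence in (9). ∎

## 6. Proofs of Theorems 3.1 and 3.2(a)

*Proof of Theorem 3.1.* The estimate for $h$ is part of Lemma 4.3. By (6) and Lemmas 4.2 and 4.3, it suffices to condition on $X_{t_0}=z\in\mathcal G$ and to prove, uniformly in $z$, that
$$\int_0^{t_0/2}\frac{r(X_t)}{T-t}\,dA_t=J(\theta)+o(L)\quad\text{in probability}.\tag{16}$$
Write $\mathbb E^z$ for the conditional expectation, and keep the notation of Section 4.3. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi_t(y)=\chi(|G|/R)$ and
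$$\Lambda=c\int_{\mathcal I}\chi_t(X_t)\,dA_t,\qquad\lambda(t)=c\int\chi_t\psi_t\,d\mu .$$

*Step 1: reduction to $\Lambda$.* Let $b$ be the density in Lemma 4.5 with $s=0$, so that $d(y_*,\gamma_t)\le C\sqrt{tL}$. By (13), (5) and Lemma 4.4,
$$c\int b\,d\mu\le Cc\,t^{-d/2}\sum_{j\ge1}e^{-j^2/C}\mu\big(B(y_*,j\sqrt t)\big)\le C\min\Big\{\frac c{\sqrt t},\frac{\sqrt L}t\Big\}.$$
Also $r/(T-t)\le Cc$. By (7), the times outside $\mathcal I$ contribute $O(\sqrt L\log L)$ to the expectation of the left side of (16).

For $t\in\mathcal I$, the function $1-\chi_t$ vanishes on $B(y_*,R\sqrt t/4)$. Its contribution involves only the terms with $j\ge R/4$, and is $O(L^{3/2}e^{-R^2/C})=o(1)$. Finally, $r/(T-t)=c(1+O(L^{-100}))$ on $\mathcal T_t$. Thus the left side of (16) differs from $\Lambda$ by $O(\sqrt L\log L)$ in conditional $L^1$.

*Step 2: the mean.* Let $t\in\mathcal I$ and $\sigma=\sigma_t$, and let $g$ be the projection of $G$ to $\theta^\perp$. A point of $\mathcal T_t$ has the form $\operatorname{Exp}u\xi$, with
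$$u=ct\,(1+O(\sigma R)),\qquad\xi=\theta+\sigma g+O(\sigma^2R^2).$$
Since $c^2t=\sigma^{-2}$, for $\theta'=\theta+\sigma w$ we have
$$\frac{cu}2|\xi-\theta'|^2=\tfrac12(1+O(\sigma R))\,\big|g-w+O(\sigma R^2)\big|^2 .$$
The minimum in (8), and $c$ times the minimum in Lemma 4.1(b), are both $O(L)$ and are attained at $|w|=O(\sqrt L)$. Hence
$$c\,\mathcal E=F(\sigma_t,g)+O(L^{-10})\quad\text{on }\mathcal T_t.\tag{17}$$

By (12),
$$2t\lambda(t)=ct\int\chi_t\psi_t\Big(\frac n\rho+O(1)\Big)d\operatorname{Vol}-\int c\,\mathcal E\;t\Delta(\chi_t\psi_t)\,d\operatorname{Vol}.$$
The first term is $n+o(1)$. In the second, $c\,\mathcal E=O(L)$ on $\mathcal T_t$. In normal coordinates, the metric there is Euclidean up to $O(L^{-100})$ in $C^1$. The cutoff only matters where $|G|\ge R/2$, and the Gaussian mass of that region is smaller than every power of $1/L$. Using (17), the second integral therefore equals
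$$\mathsf E\big[(|G|^2-d)F(\sigma_t,g)\big]+o(1),$$
with $G$ standard Gaussian in $T_xM$. The variable $\langle G,\theta\rangle^2-1$ is centred and independent of $g$. So (9) gives
$$2t\lambda(t)=\operatorname{df}(\theta,\sigma_t)+o(1).$$

Now $dt/2t=-d\sigma_t/\sigma_t$. As $t$ ranges over $\mathcal I$, the scale $\sigma_t$ covers $[\sqrt T,1]$ except for a set of logarithmic length $O(\log L)$. On that set $\operatorname{df}=O(\sqrt L)$ by (10). Hence
$$\bar\lambda:=\int_{\mathcal I}\lambda(t)\,dt=J(\theta)+o(L),$$
and $\bar\lambda=O(L)$ by Proposition 5.2. Since $\mu\ge0$, (7) and (14) give $\mathbb E^z\Lambda=(1+O(L^{-10}))\bar\lambda$.

*Step 3: the variance.* For $s\in\mathcal I$ and $y'\in\mathcal T_s$, let $\Lambda_s(y')$ be the conditional mean of the part of $\Lambda$ after time $s$, given $X_s=y'$ and $X_{t_0}=z$. By the Markov property and the continuity of $A$,
$$\mathbb E^z\Lambda^2=2\,\mathbb E^z\Big[c\int_{\mathcal I}\chi_s(X_s)\Lambda_s(X_s)\,dA_s\Big].$$
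By (14), the times $t\ge sL^{100}$ contribute at most $(1+O(L^{-10}))\int_{\mathcal I\cap(s,\infty)}\lambda$ to $\Lambda_s$.

For the other times, Lemma 4.4 shows that $\chi_t\mu$ gives every ball of radius $\varrho$ mass at most $C\sigma_t\sqrt L\,\varrho^{d-1}$. By (13), these times contribute at most
$$C\int_s^{sL^{100}}\frac{c\,\sigma_t\sqrt L}{\sqrt{t-s}}\,dt=C\sqrt L\int_s^{sL^{100}}\frac{dt}{\sqrt{t(t-s)}}\le C\sqrt L\log L .$$
Applying (7) and (14) to the outer integral, we obtain
$$\mathbb E^z\Lambda^2\le(1+O(L^{-10}))\bar\lambda^2+C\bar\lambda\sqrt L\log L .$$
The conditional variance of $\Lambda$ is therefore $O(L^{3/2}\log L)$, and Chebyshev's inequality proves (16). ∎

*Proof of Theorem 3.2(a).* For $D\le4\iota$, the bound on $\varphi$ follows from Lemma 4.2. For $D\ge4\iota$, it follows from Theorem 3.1, Lemma 4.3 and Proposition 5.2. Since $W\le C\varphi$, Lemma 2.1 with $a=T^{-(\beta+n/2)/2}$ and $a'=\infty$ gives the second claim. ∎

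## 7. Fixed endpoints and examples

In this section we use
$$\frac{J(\theta)}L=\int_0^{1/2}\operatorname{df}(\theta,T^\alpha)\,d\alpha .$$
When $K$ is bounded, so is the integrand, by (10). We may then compute its limit for each $\alpha$ by Lemma 5.3, along subsequences on which $\theta$ converges. By Lemma 4.3, $c\Phi(\vartheta)$ is tight whenever
$$\int_Se^{-c\Phi/2}\,d\theta\le CZ.\tag{18}$$

### 7.1 Regular families and surfaces

*Proof of Theorem 3.3(a).* Assume first the condition on the $\Gamma_i$, and put $k_i=\dim\Gamma_i$. A neighbourhood of $\Gamma_i$ contributes $\asymp T^{(n-k_i)/m_i}$ to $Z$. Thus $Z\asymp T^\kappa$, where $\kappa=\min_i(n-k_i)/m_i$, and (18) holds. With probability tending to one, $\vartheta$ lies near a component that attains this minimum.

Let $\theta$ be near such a component, with $K$ bounded. Then $\operatorname{dist}(\theta,\Gamma_i)=O(T^{1/m_i})$. For $0<\alpha<1/m_i$, Lemma 5.3(b) applies with the tangent space of $\Gamma_i$ and gives the limit $k_i$. For $\alpha>1/m_i$, Lemma 5.3(a) gives the limit $n$. Hence
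$$\frac JL\to\frac{k_i}{m_i}+n\Big(\frac12-\frac1{m_i}\Big)=\frac n2-\kappa=\lim\frac{\log h}L .$$
So $L^{-1}\log W\to0$, and Lemma 2.1 applies.

Now let $d=2$. Then $S$ is a circle, and $\Phi$ is smooth near its zeros. If all zeros have finite order, the condition just treated holds. Otherwise some zero has infinite order, and $Z=T^{o(1)}$. Then $h=T^{-n/2+o(1)}$, and Theorem 3.2(a) gives $\mathbb P(W>T^{-\beta/2})\to0$. Apply Lemma 2.1 with $a=T^{-\beta/2}$ and $a'=\infty$. ∎

### 7.2 Perturbations of the sphere

Use polar coordinates $(s,\theta)\in[0,\pi]\times\mathbb S^n$ about the north pole $x$ of the round sphere $(\mathbb S^d,\mathsf g_0)$, and let $v$ be the south pole. Let $\zeta\ge0$ be smooth, nonzero, and supported in $[\pi/3,2\pi/3]$. For a smooth function $\omega\ge0$ on $\mathbb S^n$ that has a zero, define
$$\mathsf g=\big(1+\zeta(s)\,\omega(\theta)\big)^2\mathsf g_0 .$$
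Scaling $\zeta$ makes $\mathsf g$ as close to $\mathsf g_0$ as we wish. Take $\iota\le\pi/10$.

**Lemma 7.1.** *For this metric, $D=\pi$ and $\Phi\asymp\omega$.*

*Proof.* Since $\mathsf g\ge\mathsf g_0$, following meridians shows that $D=\pi$ and $\Phi\le\omega\int\zeta$.

Conversely, a minimizing path from $(\iota,\theta)$ to $v$ has length $\pi-\iota+\Phi(\theta)$, and its round length is at least $\pi-\iota$. So it contains a point $(s,\theta')$ with $s\in[\pi/3,2\pi/3]$ and $\omega(\theta')\int\zeta\le\Phi(\theta)$. The round distance $d_0$ from $(\iota,\theta)$ to this point is at most $s-\iota+\Phi(\theta)$. The law of cosines,
$$\cos d_0=\cos(s-\iota)-\tfrac12\sin s\,\sin\iota\,|\theta-\theta'|^2,$$
then gives $|\theta-\theta'|^2\le C\Phi(\theta)$. The square root of a smooth nonnegative function on $\mathbb S^n$ is Lipschitz. Therefore $\omega(\theta)\le C\Phi(\theta)$. ∎

For Theorem 3.2(b), we let a single geodesic be slightly shorter than an open family of competitors.

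*Proof of Theorem 3.2(b).* Let $\omega=(1-\theta_1)e^{-1/\theta_1}$ for $\theta_1>0$, and $\omega=0$ otherwise. It vanishes on a hemisphere and, nondegenerately, at $\theta_*=(1,0,\dots,0)$.

Move the starting point to $x_u=\operatorname{Exp}u\theta_*$, with $u\ge0$ small. Then $d(x_u,v)=\pi-u$, and the new excess function is
$$\mathcal E+\big(u+d(x_u,\cdot)-\rho\big).$$
Parametrize the sphere of radius $\iota$ about $x_u$ by the polar angle $\theta$ at $x$. This parametrization is uniformly bi-Lipschitz. Lemmas 4.1(a) and 7.1 and the law of cosines give
$$\Phi_u\asymp\omega+u\,|\theta-\theta_*|^2 .$$

Split $Z=Z'+Z''$ according to whether $\theta_1>\frac12$ or $\theta_1\le\frac12$. Then $Z'\asymp T^{n/2}$. The term $Z''$ is continuous in $u$, is of order one at $u=0$, and is at most $Ce^{-u/(CT)}$. We may therefore choose $u\le CTL$ with $Z''=LT^{n/2}$. Let $x_T$ be the corresponding point.

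By Lemma 4.3, $h\asymp L$. Moreover, with probability tending to one, the direction of the bridge satisfies $\theta_1\le\frac12$ and $\omega\le CTL$. For such a direction, $\theta_1\le1/\log(1/(CTL))$. Increasing this bound by $O(L^{-2})$ changes its reciprocal by $O(1)$. Hence $c\Phi_u\le CL$ on the cap of radius $L^{-2}$ about that direction.

Lemma 5.3(a) now gives $\operatorname{df}(\theta,T^\alpha)\to n$ for every $\alpha>0$. Fatou's lemma and Proposition 5.2 show that $J/L\to n/2$. Thus $L^{-1}\log W\to n/2$, and Lemma 2.1 completes the proof. ∎

For Theorem 3.3(b), we let two families of minimizing geodesics cross.

*Proof of Theorem 3.3(b).* Let $\omega=\theta_1^2\theta_2^2$. The set $\Sigma=\{\theta_1=\theta_2=0\}$ is nonempty because $d\ge3$. Near $\Sigma$, the function $\Phi$ is smooth and comparable to $\omega$. By Hadamard's lemma, $\Phi/\omega$ extends to a smooth positive function there.

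Write $\max(|\theta_1|,|\theta_2|)=T^U$, and integrate out the smaller coordinate in the measure $a\,e^{-c\Phi}d\theta$. Each dyadic range of $T^U$ has mass $O(\sqrt T)$, and so does $\{U\ge\frac14\}$. For $0<u_1<u_2<\frac14$, Laplace's method shows that $\{u_1\le U\le u_2\}$ has mass
$$(C_*+o(1))\sqrt T\int_{T^{u_2}}^{T^{u_1}}\frac{ds}s=(C_*+o(1))\,(u_2-u_1)\sqrt T\,L,$$
where $C_*>0$ does not depend on $u_1,u_2$. Hence $Z\asymp\sqrt T\,L$, (18) holds, and $L^{-1}\log h\to(n-1)/2$. Also, $U(\vartheta)$ converges in law to the uniform distribution on $[0,\frac14]$.

Suppose that $K$ is bounded and $U\to u\in(0,\frac14)$. The smaller coordinate is then $O(T^{1/2-U})$, and Lemma 5.3 gives three regimes.

| Scales | Limiting set | Limit of $\operatorname{df}(\theta,T^\alpha)$ |
|---|---|---|
| $0<\alpha<u$ | $\{w_1w_2=0\}$ | $n-1+2/\pi$ |
| $u<\alpha<\frac12-u$ | a hyperplane | $n-1$ |
| $\frac12-u<\alpha<\frac12$ | all of $\theta^\perp$ | $n$ |

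The first line uses
$$\mathsf E\min(g_1^2,g_2^2)=1-\tfrac12\mathsf E|g_1^2-g_2^2|=1-2/\pi,$$
which holds because $\frac12(g_1^2-g_2^2)$ is a product of two independent standard Gaussians. Integrating over $\alpha$ gives
$$\frac JL\to\frac{n-1}2+\Big(1+\frac2\pi\Big)u .$$
By Theorem 3.1, $L^{-1}\log W$ converges in law to the uniform distribution on $[0,\frac{\pi+2}{4\pi}]$. Lemma 2.1 gives the stated limit. ∎

**Example 7.2.** On the round sphere, let $D\ge4\iota$ and let $\theta_*$ point towards $v$. The law of cosines gives $\Phi\asymp(\pi-D)|\theta-\theta_*|^2$. Put $s=\min\{1,\sqrt{T/(\pi-D)}\}$. Then $Z\asymp s^n$, and (18) holds.

Along any sequence with $L^{-1}\log(1/s)\to\alpha_0$, Lemma 5.3 shows that $\operatorname{df}(\theta,T^\alpha)$ tends to $0$ for $0<\alpha<\alpha_0$ and to $n$ for $\alpha>\alpha_0$. Hence $J=\log h+o(L)$. Every $\beta>0$ therefore suffices, uniformly in both endpoints. By Theorem 3.2(b), an arbitrarily small change of the metric can raise this exponent from $0$ to the maximal value $(d-1)/2$.
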